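# An Exponential Lower Bound for Random Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly changing actions at states where a change is locally profitable. Its basic randomised form, Random PI, was proposed by Mansour and Singh in 1999. Each iteration switches a uniformly random subset of these states. The upper bounds known for Random PI are exponential in the number of states $n$, whereas the published lower bounds are subexponential. We close this gap up to a constant factor in the exponent, by constructing $n$-state, $2$-action MDPs on which Random PI takes $2^{\Omega(n)}$ iterations. The bound holds with probability $1-2^{-\Omega(n)}$, even when the initial policy is drawn uniformly at random. Our MDPs keep a binary counter in an error-correcting code, and use the algorithm's own coin tosses to drive the correction of errors.

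## I. Introduction

A Markov Decision Problem (MDP) [1] has a finite set of states, each offering a finite set of actions. Taking action $a$ at state $s$ earns a reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. With the remaining probability the process terminates. A *policy* $\pi$ fixes one action at each state. We work with *stopping* MDPs, in which every policy terminates with probability $1$. The *value* $V^\pi(s)$ is the expected total reward collected from $s$, and a policy is *optimal* if it maximises all values at once. Our results carry over to discounted rewards.

Policy Iteration (PI) [2] evaluates its current policy, finds the states at which another action looks better, and switches some of them. Three standard rules decide which ones. Simple PI switches one state, chosen by index. Howard's PI switches all of them. Random PI [3] switches a uniformly random non-empty subset. We ask how many iterations are needed on MDPs with $n$ states and $k$ actions.

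Both deterministic rules are known to need $2^{\Omega(n)}$ iterations, even for $k=2$ [4], [5]. Randomisation can escape such bounds: the recursive Random-Facet rule needs only $2^{O(\sqrt n)}$ expected iterations for $k=2$ [6], [7]. For Random PI, the upper bound for $k=2$ has come down from about $1.72^n$ [3] to about $1.5^n$ [8]. The published lower bounds leave open whether it too is subexponential.

We show that it is not. **For every $k\ge2$ there are $n$-state, $k$-action MDPs on which Random PI, started from a uniformly random policy, takes $2^{\Omega(n)}$ iterations with probability $1-2^{-\Omega(n)}$** (Theorem 9). For each fixed $k$, the worst-case complexity of Random PI is therefore $2^{\Theta(n)}$.

The difficulty is that every policy has a short improving path to an optimal one, and a randomised rule has exponentially many chances to find such a path. Earlier constructions protect each bit of a counter with a private gadget. These gadgets must grow with the number of bits, which makes the resulting bounds subexponential. We protect all the bits together, at a cost of $O(1)$ states per bit.

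Section II sets up notation and Section III reviews earlier work. Section IV builds a *clock*, whose output reliably changes sign at every step. Section V uses it to build a *store*, which has $O(m)$ states and retains an $m$-bit number for $\Theta(m)$ steps. Section VI shows how to overwrite a store, and Section VII joins three stores into a counter. Section VIII concludes.

## II. Policy Iteration

**Policy evaluation.** The values of $\pi$ are the unique solution of $V^\pi(s)=Q^\pi(s,\pi(s))$, where
$$Q^\pi(s,a)=R(s,a)+\sum_{s'}T(s,a,s')V^\pi(s').$$
We omit $\pi$ when it is clear. In our constructions each state has either one action or two, named $0$ and $1$. Unspecified rewards are zero. A two-action state *prefers* an action if that action has the strictly larger $Q$-value. It is *improvable* if it prefers the action that it is not taking.

**Policy improvement.** We use the following standard result [1].

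**Theorem 1 (Policy improvement).** *Let $\pi,\pi'$ be policies for a stopping MDP.*

1. *If $Q^\pi(s,\pi'(s))\ge V^\pi(s)$ for all $s$, then $V^{\pi'}\ge V^\pi$.*
2. *If $\pi$ and $\pi'$ differ only at $s$, then $V^{\pi'}(s)-V^\pi(s)$ has the sign of $Q^\pi(s,\pi'(s))-V^\pi(s)$.*

**Calls and runs.** At each *step* $t=0,1,\dots$, let every state be *called* independently with probability $1/2$. Given the calls, a *run* is any sequence of policies $\pi^0,\pi^1,\dots$ such that

- $\pi^{t+1}(s)=\pi^t(s)$ if $s$ is not called at step $t$, and
- $\pi^{t+1}(s)$ maximises $Q^{\pi^t}(s,\cdot)$ if it is.

We refer to $\pi^t$ as the policy at *time* $t$. Random PI is the run that never switches on a tie, with the steps that change nothing deleted. Our lower bounds hold for all runs. Three observations will be used repeatedly.

- **(R1)** Values never decrease along a run, by Theorem 1.
- **(R2)** A sufficiently small perturbation of a stopping MDP is stopping, and retains every preference under every policy. Every run of the perturbed MDP is then a run of the original.
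- **(R3)** Say that a list of states is *swept* if its members are called in order, at strictly increasing steps. By Hoeffding's inequality, a list of length at most $\Lambda/4$ is swept within $\Lambda$ given consecutive steps, except with probability at most $e^{-\Lambda/8}$.

## III. Existing Lower Bounds

Melekopoglou and Condon [4] prove an exponential bound for Simple PI with two actions. Fearnley [9] proves one for Howard's PI with a growing number of actions. Zhong and Ye [5] have recently obtained $2^{\Omega(n)}$ iterations for Howard's PI on deterministic discounted MDPs with two actions. These proofs follow a single deterministic trajectory.

For Random PI, Taraviya and Kalyanakrishnan [10] give a bound of $\Omega(n)$ for $k=2$. Ashutosh et al. [11], whose paper is our starting point, obtain $\Omega(kn)$ and $\Omega(n\log k)$ under index-based and random action selection, respectively. Friedmann, Hansen and Zwick [12] prove $2^{\Omega(n^{1/4})}$ for Random-Edge, which makes one random switch at a time. Friedmann [13] also derives a subexponential bound for the rule studied here, which he calls Switch-Half. There are further bounds for related rules on acyclic unique sink orientations [14], [15], but such orientations need not come from MDPs.

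Several of our ingredients have earlier sources.

- The clock contains a Klee–Minty cube [16], [4]. Analysing this cube by linear algebra modulo $2$ goes back to Gärtner, Henk and Ziegler [17].
- Preserving a low-density parity-check codeword with unreliable components is an idea of Taylor [18]. We use the expansion argument of Sipser and Spielman [19].
- The rescaling in Section VI is the Hoffman–Veinott transformation [20].
- Our lanes are modelled on the delay gadgets of [9], [12], [13].
- Copies of a structure that take turns to compute the next bit string appear in the work of Fearnley and Savani [21], and in [5].

## IV. A Clock

We first build an MDP with $O(H)$ states in which the difference between two values alternates in sign, with nearly constant magnitude, for $H$ steps.

### A. Construction

Fix a precision $\xi\in(0,1/10)$. Put $\eta=\xi/100$, $L=\lceil 3/\eta\rceil$ and $M=CH$, where $C$ is a large integer depending only on $\xi$. The clock has $q=LM+M$ two-action states $x_1,\dots,x_{LM},z_1,\dots,z_M$. The same letters denote the actions that these states currently take. Below, $u$ and $v$ range over these $q$ states.

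Action $0$ at $u$ moves to each $v$ with probability $1/(4q)$. Action $1$ moves to each $v$ with probability
$$\frac{1-\sum_{v'}w_{uv'}}{4q}+w_{uv}.$$
With $\varepsilon=\eta/q$, the non-zero rewards and weights are
$$R(x_i,1)=\varepsilon^i,\qquad w_{x_ix_l}=-2\varepsilon^{i-l}\quad(l<i),$$
$$R(z_j,1)=\varepsilon^{LM+1}\left(1+\tfrac38\varepsilon\right),\qquad w_{z_jx_l}=-\varepsilon^{LM+1-l}\quad(l\le jL),\qquad w_{z_jz_l}=-\varepsilon/M .$$
Since $\sum_v|w_{uv}|\le3\varepsilon\le1/(12q)$, the probabilities of each action are non-negative and sum to at most $1/3$.

There are also two one-action *outputs*. State $J_0$ moves to a uniformly random $z_j$. State $J_1$ moves as action $0$ does, and earns $\frac38\varepsilon^{LM+1}$.

### B. Policies

Write $\bar V=\frac1{4q}\sum_vV(v)$ and $A(u)=Q(u,1)-Q(u,0)$. Then $Q(u,0)=\bar V$ and $V(v)=\bar V+\pi(v)A(v)$, so
$$A(u)=R(u,1)+\sum_vw_{uv}\,\pi(v)A(v).$$
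In terms of $\sigma_i=A(x_i)/\varepsilon^i$ and $\tau_j=A(z_j)/\varepsilon^{LM+1}$, this reads
$$\sigma_i=1-2\sum_{l<i}x_l\sigma_l,\qquad 
\tau_j=1-\sum_{l\le jL}x_l\sigma_l+\varepsilon\Big(\frac38-\frac1M\sum_lz_l\tau_l\Big).$$
The first equation gives $\sigma_i=(-1)^{x_1+\dots+x_{i-1}}$. Hence $y_i:=1-\sum_{l\le i}x_l\sigma_l$ lies in $\{0,1\}$ and satisfies
$$y_i\equiv1+x_1+\dots+x_i\pmod 2 .$$
State $x_i$ is improvable exactly when $y_i=1$.

Put $\nu_j=y_{jL}$. Let $f$, $\bar\nu$ and $F$ be the averages over $j$ of $z_j$, $\nu_j$ and $z_j\nu_j$, respectively. Solving the second equation gives
$$\tau_j=\nu_j+\varepsilon\,\frac{3/8-F}{1+\varepsilon f},\qquad V(J_1)-V(J_0)=\varepsilon^{LM+1}\,\frac{3/8-F}{1+\varepsilon f}.\tag{1}$$
Thus $z_j$ prefers action $1$ if $F<3/8$, and prefers action $\nu_j$ if $F>3/8$.

Finally, $|A(u)|\le\varepsilon$ and $|\bar V|\le\frac14\max_v|V(v)|$. So under every policy, all values in the clock lie in $[-0.01,0.01]$.

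### C. Oscillation

The bits $\nu_j$ behave like fresh coin tosses at each step. The negative feedback in (1) then makes $F$ jump back and forth across $3/8$. Let $\kappa=\varepsilon^{LM+1}/24$.

**Lemma 2 (Clock).** *The clock has an initial policy from which, with probability at least $1-2^{-4H}$ over the calls, every run satisfies*
$$(1-\xi)\kappa\le(-1)^t\big(V(J_1)-V(J_0)\big)\le(1+\xi)\kappa\qquad(0\le t\le H).$$

*Proof.* Draw the initial actions independently, with each $x_i$ uniform and each $z_j$ equal to $1$ with probability $2/3$. Consider the run that never switches on a tie.

For fixed calls, one step replaces $x_i$ by $1+x_1+\dots+x_{i-1}$ modulo $2$ if it is called, and leaves it alone otherwise. This map is affine. A vector in the kernel of its linear part vanishes at uncalled positions, and its entries before any called position sum to zero. It therefore vanishes everywhere except possibly at the last called position. So the map is at most two-to-one. As $x$ and $y$ determine each other, each value of $y$ has probability at most $2^{t-LM}$ at time $t$.

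Split the positions $1,\dots,LM$ into $M$ consecutive windows of length $L$. Call a window *dead* if $y$ vanishes on it, and *live* otherwise. At a time $t\le H\le M$, the probability of more than $\eta M$ dead windows is at most
$$2^{t}\cdot2^M\cdot2^{-L\eta M}\le2^{-M}.$$

Now condition on the history up to time $t$. Step $t$ adds to $\nu_j$, modulo $2$, the number of switches in the first $j$ windows. In a dead window there are no switches. In the live windows the parities of the numbers of switches are independent fair bits. Hence the new bits $\nu_j$ of the live windows are independent and uniform. They are also independent of the new $z$.

Apply Hoeffding's inequality with deviation $\eta$. Except with probability
$$(H+1)\big(2^{-M}+6e^{-2\eta^2M}\big)\le2^{-4H},$$
the following statements hold up to time $H$.

- At every time, $|\bar\nu-1/2|\le2\eta$ and $|F-f/2|\le2\eta$.
- Initially, $|f-2/3|\le\eta$.
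- A step takes $f$ to within $\eta$ of $(f+1)/2$ if $F<3/8$, and to within $\eta$ of $(f+\bar\nu)/2$ if $F>3/8$.

By induction, $f$ is within $4\eta$ of $2/3$ at even times and of $5/6$ at odd times, and
$$\Big|\tfrac38-F-\tfrac{(-1)^t}{24}\Big|\le4\eta .$$
The claimed inequalities now follow from (1). No ties occur, so this is the only run up to time $H$. By averaging, some fixed initial policy has failure probability at most $2^{-4H}$. ∎

## V. A Store

We next build an MDP with policies $\pi_0,\dots,\pi_{2^m-1}$, such that a designated value stays close to $c$ for $H$ steps when we start from $\pi_c$. Throughout, $m$ is large and $m\le H\le m^2$.

### A. The Code

We use the following standard fact about random regular bipartite graphs ([19]; [22, Ch. 8]). There are constants $D$ and $\alpha>0$ such that for all large $m$ there is a simple bipartite graph with these properties:

- it has $2m$ *variables* of degree $D$ and $m$ *checks* of degree $2D$;
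- every set $S$ of at most $2\alpha m$ variables is adjacent to at least $\frac78D|S|$ checks.

We view a check as the set of its variables. Counting edges shows that at least $\frac34D|S|$ checks contain exactly one member of such a set $S$.

The words in $\{0,1\}^{2m}$ with even parity on every check form a linear space of dimension at least $m$. After renumbering the variables, there is a linear map $E$ from $\{0,1\}^m$ into this space with $E(c)_j=c_j$ for $0\le j<m$. We identify $c$ with the integer $\sum_jc_j2^j$.

For a set $B$ of variables, let $\Phi(B)$ be the set of variables $i$ such that every check containing $i$ contains a member of $B\setminus\{i\}$.

**Proposition 3.** *If $|B|\le\alpha m$, then $|\Phi(B)|\le|B|/3$.*

*Proof.* This is clear if $B$ is empty. Otherwise, if the claim fails, take $S\subseteq\Phi(B)$ with $|B|/3<|S|\le|B|$. A check containing exactly one member of $S\cup B$ contains no member of $S$. Therefore $\frac34D|S\cup B|\le D(|S\cup B|-|S|)$. This gives $4|S|\le|S|+|B|$, a contradiction. ∎

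### B. Construction

Define the constants $G=2+\lceil12/\alpha\rceil$, $p=1/(8D^2G)$ and $\delta=p/4$. Take the clock with lifetime $H$ and precision $\xi=\delta^2$, and let
$$K=\big\lceil 2^m/(\kappa\delta^2p^{4m})\big\rceil .$$
The store consists of the clock and two *halves*. Half $h\in\{0,1\}$ has the following states.

- The **hub** $o_h$ moves to $J_h$ with probability $1/(Km+1)$, and to each of the $m$ selectors with probability $K/(Km+1)$.
- **Selector** $j$, for $0\le j<m$, has two actions. Action $a$ earns $a2^j/K$ and moves to rail $(j,a)$.
- There is a **rail** $(i,a)$ for each variable $i$ and bit $a$. It moves uniformly to one of its own $2G$ guards, of which $G$ are *near* and $G$ are *far*.
- A **guard** can *exit* or *pass*. A near guard exits to $o_h$ with reward $-\delta\kappa$. A far guard exits to $o_{1-h}$ with reward $-(1+2\delta^2)\kappa$. A passing guard moves to $o_h$ with probability $1/2$, and to each of the $D$ tests of its rail with probability $1/(2D)$.
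- Rail $(i,a)$ has one **test** for each check containing $i$. A test is a binary tree of two-action states, entered at its root. Its leaves correspond to the assignments of parity $a$ to the other $2D-1$ variables of the check. A leaf moves uniformly to one of the $2D-1$ rails named by its assignment.

The store is stopping. The number of states in its halves is $O(m)$ and does not depend on $H$.

Given $c$, call rail $(i,a)$ *true* if $a=E(c)_i$, and *false* otherwise. In a test of a true rail, exactly one leaf names only true rails. In a test of a false rail, every leaf names a false rail.

We define $\pi_c$ as follows. The clock takes the initial policy of Lemma 2. Selector $j$ takes action $c_j$. Guards of true rails pass, and guards of false rails exit. In each test of a true rail, the states on the path to the all-true leaf point towards that leaf. All other test states take action $0$. Thus each action $\pi_c(s)$ depends on at most $2D$ bits of $E(c)$.

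The *backbone* consists of the selectors, the guards of true rails, and the test states on the paths just described.

### C. Retention

To increase $c$, the algorithm must find a set of false rails from which no exit can be reached. The clock prevents this by making near and far exits attractive in turn.

**Lemma 4 (Store).** *With probability at least $1-2^{-3m}$ over the calls, the following hold for every $c$, every run from $\pi_c$ and every time $t\le H$.*

1. *$|V(o_0)-c|\le0.01$.*
2. *In half $0$, every true rail has value $V(o_0)$ and every false rail has a smaller value.*

*Proof.* In a given half and step, call a variable *neglected* if one of its rails has no near guard called, or has no far guard called. Variables are neglected independently, each with probability at most $2^{2-G}$. The probability that more than $\alpha m/2$ are neglected is at most
$$2^{2m}\,2^{(2-G)\alpha m/2}\le2^{-4m}.$$
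Assume that this happens in neither half during the first $H$ steps, and that the conclusion of Lemma 2 holds. These assumptions fail with probability at most $(2H+1)2^{-4m}\le2^{-3m}$.

Suppose that the backbones of both halves follow $\pi_c$ at time $t$. The true rails of half $h$ then have value $V(o_h)$, and the equation of the hub gives
$$V(o_h)=c+V(J_h).$$
Define the *deficit* of a state or action in half $h$ as $V(o_h)$ minus its value. A near exit has deficit $\delta\kappa$. A far exit has deficit
$$V(J_h)-V(J_{1-h})+(1+2\delta^2)\kappa,$$
which is alternately in $[\delta^2\kappa,3\delta^2\kappa]$ and at least $2\kappa$. So at each time one type of exit is *cheap* and the other is *dear*, and the types swap at every step. The cheap deficit is at least $\delta^2\kappa$, and at most $3\delta$ times the dear deficit.

A walk from a rail, guard or test eventually either takes an exit or passes to $o_h$. Its deficit is the expected deficit of the exit taken, with passing to $o_h$ counted as zero.

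Fix a half. Let $B_t$ be the set of variables whose false rail has no guard taking a dear exit at time $t$. We prove by induction that the backbones follow $\pi_c$ and that $|B_t|\le\alpha m$ in both halves. Initially $B_0$ is empty. Assume both statements at time $t$.

*The backbone does not move.* Let $Z$ be the set of variables whose false rail has deficit zero. Then $Z\subseteq B_t$. All guards of such a rail pass, and each of its tests leads to another false rail of deficit zero. Thus $Z\subseteq\Phi(Z)$, and Proposition 3 forces $Z=\emptyset$.

Consequently an exit can be reached from every false rail. A shortest route visits each of the $4m$ rails at most once, so it has probability at least $p^{4m}$. Every false rail therefore has deficit at least
$$\kappa\delta^2p^{4m}\ge2^m/K .$$
This proves claims 1 and 2 at time $t$. It also shows that every backbone state prefers its current action. A selector could gain at most $2^{m-1}/K$ in reward by moving to a false rail. The alternative at a guard is an exit, and the alternative at a test state leads to a leaf that names a false rail.

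*The set $B_t$ stays small.* Let $i\notin\Phi(B_t)$. Some check containing $i$ has no other variable in $B_t$. Consider the corresponding test of the false rail of $i$. Whichever leaf it selects names a false rail with a guard taking a dear exit. So passing from a guard of the false rail of $i$ reaches a dear exit with probability at least
$$\frac1{2D}\cdot\frac1{2D}\cdot\frac1{2G}=p>3\delta .$$
The guards of the cheap type on this rail therefore prefer to exit. Unless $i$ is neglected, one of them is called, and at time $t+1$ it is taking a dear exit. Hence
$$|B_{t+1}|\le|\Phi(B_t)|+\alpha m/2\le\alpha m .\qquad∎$$

## VI. Loading a Policy

A store has a limited lifetime, so it must be overwritten repeatedly. In this section we place an arbitrary stopping MDP $\mathcal M$ inside a larger stopping MDP, the *host*. The host can either let $\mathcal M$ run or load a chosen policy into it.

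### A. Embedding

Let $\mu(s)$ be the maximum over policies of the expected number of actions taken from $s$ in $\mathcal M$, and let $\bar\mu=\max_s\mu(s)$. Since $\mu(s)\ge1+\sum_{s'}T(s,a,s')\mu(s')$, we have
$$e(s,a):=1-\sum_{s'}T(s,a,s')\frac{\mu(s')}{\mu(s)}\ \ge\ \frac1{\mu(s)} .$$
Take $\beta>0$ with $\beta|R(s,a)|\le1/2$ for all $s,a$, and let $X,W$ be two states of the host. The *copy of $\mathcal M$ between $X$ and $W$* has no rewards. Its action $a$ at $s$ moves

- to $s'$ with probability $T(s,a,s')\mu(s')/\mu(s)$,
- to $X$ with probability $e(s,a)/2+\beta R(s,a)/\mu(s)$, and
- to $W$ with probability $e(s,a)/2-\beta R(s,a)/\mu(s)$.

Put $d=V(X)-V(W)$. Substitution in the evaluation equations gives
$$Q(s,a)=\frac{V(X)+V(W)}2+\frac{\beta d}{\mu(s)}\,Q_{\mathcal M}(s,a),\tag{2}$$
where $Q_{\mathcal M}$ is computed in $\mathcal M$ under the policy that the copy follows. While $d>0$, the copy therefore performs a run of $\mathcal M$. When $d=0$ all its choices are tied, and a small perturbation can decide them.

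### B. Breaking the Ties

Choose a *reference* state $r$ in the host, and a *probe* state $P(s,a)$ for each action of each two-action state of $\mathcal M$. Let $S_0$ be a set of two-action states of $\mathcal M$ whose actions lead only into $S_0$, and do so with total probability at most $1/3$. This set may be empty. List the other two-action states as $s_1,s_2,\dots$.

For a small $\omega>0$, set $\omega_s=1$ on $S_0$, $\omega_{s_j}=\omega^j$, and $\omega_s=0$ at one-action states. For a small $\lambda>0$, perturb each action of the copy as follows. Multiply its probabilities of moving to $X$ and $W$ by $1-\lambda$. Of the freed probability $\lambda e(s,a)$, send $\lambda\omega_s/\mu(s)$ to $P(s,a)$ and the rest to $r$.

A policy of the host *signals* a policy $\psi$ of $\mathcal M$ if the following hold in the unperturbed host.

- $X$ and $W$ both move, with no reward, to one and the same state.
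- For every two-action state $s$ of $\mathcal M$, we have $V(P(s,\psi(s)))=V(r)>V(P(s,1-\psi(s)))$. For $s\in S_0$, the difference is exactly $1$.

**Lemma 5 (Loading).** *Let $\omega$ be sufficiently small, and then let $\lambda$ be sufficiently small. The perturbed host satisfies (R2). Moreover, in the perturbed host, under any policy that signals $\psi$:*

1. *every $s\in S_0$ prefers $\psi(s)$;*
2. *$s_j$ prefers $\psi(s_j)$, provided that the policy agrees with $\psi$ on $S_0\cup\{s_1,\dots,s_{j-1}\}$.*

*The same holds if several copies in one host are perturbed together.*

The proof is in Appendix A. Suppose that $\psi$ is signalled throughout some period. Once every state of $S_0$ has been called and $s_1,s_2,\dots$ has then been swept, the copy follows $\psi$. It cannot leave $\psi$ in any step that starts from a policy signalling $\psi$.

## VII. A Trajectory of Length $2^{\Omega(n)}$

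### A. Construction of the Counter

The counter has three *registers*, indexed by $i$ modulo $3$. At each stage of the count, one register holds the current number, one is being loaded with the next number, and one is being prepared for reuse.

**Stores and taps.** Register $i$ contains a copy of the store between two states $X_i$ and $W_i$. We drop the index $i$ when it is clear. For $v$ equal to $o_0$ or to a rail of half $0$, we add a *tap*. It moves to $v$ with probability $\mu(v)/\bar\mu$, and otherwise to $X$ or $W$ with equal probability. By (2), its value is
$$V(X)-\frac d2+b\,d\,V_{\mathcal M}(v),\qquad b=\beta/\bar\mu .\tag{3}$$
Let $r_i$ be the tap of $o_0$, and write $u=V_{\mathcal M}(o_0)$. Let $U\ge2^m$ bound $|u|$ over all policies of the store. We choose $\beta$ so small that $bU\le1/10$.

**Circuits.** Each register has an acyclic monotone circuit whose inputs are the taps of its rails. An AND gate, of any fan-in, is a state that moves to a uniformly random input. An OR gate is a state that chooses between two inputs. The constant *true* is $r_i$. The constant *false* is a state that moves to $r_i$ with reward $-1$.

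When the true rails are those of $c\le2^m-2$, the circuit computes the predicate "$\pi_{c+1}(s)=a$" for every two-action store state $s$ and action $a$. The following design does this with $O(m)$ gates, a number independent of $H$.

Let $j^*$ be the position of the lowest zero bit of $c$. By linearity,
$$E(c+1)=E(c)\oplus E(2^{j^*+1}-1).$$
The predicates
$$[j\ne j^*]=[c_j=1]\vee[c_0=0]\vee\dots\vee[c_{j-1}=0]$$
need $O(m)$ OR gates in all. The predicate $[E(2^{j^*+1}-1)_l=a]$ is a single AND of $[j\ne j^*]$ over those $j$ with $E(2^{j+1}-1)_l\ne a$, an empty AND being true. Each predicate $[E(c+1)_l=a]$ then needs $O(1)$ gates, and so does each output for a state in the halves. The outputs for clock states are the two constants.

**Time scales.** Let $\Lambda=O(m)$ be an integer that is at least $24m$, and at least four times the number of states in a circuit and two halves together. Put $\Delta=24\Lambda$. We give the stores lifetime $H=3\Delta$.

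**Links and lanes.** A *link* to a state earns $-2/3$, moves to that state with probability $1-2^{-m}/100$, and otherwise terminates. A link to a state of value $x$ is worth
$$\phi(x)=(1-2^{-m}/100)\,x-2/3 .$$
We have $\phi(x)\le x-0.66$ for $x\ge0$, and $\phi(x)\ge x-0.68$ for $x\le2^m$.

Define $\ell$ by $\ell=(1-\ell)b/100$, so that $\ell U\le1/1000$. The remaining states of register $i$ are as follows. We call $g_1,\dots,g_{4\Lambda}$ its *lane*.

| State | Action $0$ (or only action) | Action $1$ |
|---|---|---|
| $Y_i$ | link to $X_{i-1}$ | |
| $X_i$ | move to $Y_i$ | move to $g_{4\Lambda}$ |
| $W_i$ | move to $Y_i$ | earn $-0.01$ and move to $X_i$ |
| $g_j$, $1\le j\le4\Lambda$ | *exit*: earn $j\ell/(400\Lambda)$ and link to $X_{i+1}$ | move to $g_{j-1}$ |
| $g_0$ | earn $(1-\ell)/200$; move to $r_i$ with probability $1-\ell$ | |

This MDP has $O(m)$ states. It is stopping, since every walk reaches a link or a state $g_0$ with probability $1$.

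Finally, we perturb the three stores as in Lemma 5. The store of register $i$ uses the reference $r_{i-1}$, and its probes are the outputs of the circuit of register $i-1$. Its set $S_0$ consists of the two-action clock states. We call the result $\mathcal C(m)$.

All values below are computed in the *unperturbed* MDP, as (R2) permits. The perturbation enters only through Lemma 5.

### B. Policies

From (3) and the definition of $g_0$, each register satisfies
$$V(g_0)-V(X)=\ell\,(u-V(X))+\Gamma\,(0.01-d),\qquad \Gamma=(1-\ell)\left(\tfrac12-bu\right)\ge\tfrac13 .\tag{4}$$

A lane is *complete* if all its states take action $1$. A register is *closed* if its lane is complete and $X$ takes action $1$. In that case $V(X)=V(g_0)$. It is *anchored* if it is closed and $W$ also takes action $1$. An anchored register has $d=0.01$, so (4) gives $V(X)=u$. A closed register that is not anchored has $d=V(X)-V(Y)$, and (4) gives
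$$(\Gamma+\ell)(d-0.01)=\ell\,(u-V(Y)-0.01).\tag{5}$$

The values of the exits increase along a lane. Hence $g_j$ prefers to exit whenever some earlier lane state exits. In particular, *at most one state of a lane switches to action $1$ in any step.*

**Proposition 6.** *Suppose that all $V(X_i)\ge0$, and let $v=\max_iV(X_i)$. A register that is not anchored has $V(X)\le v-0.64$.*

*Proof.* If the register is not closed, then $V(X)$ is the value of $Y$ or of a lane exit. This is at most $\phi(v)+\ell/100$. If it is closed, then (5) and $V(Y)\ge-2/3$ give $d\le0.01+3\ell(U+1)\le0.02$. So $V(X)\le\phi(v)+0.02$. ∎

### C. A Long Trajectory for Random PI

Call the sequence of calls *good* if the following hold in each register, starting from each step up to $2^m\Delta$.

- **(G1)** Within $\Lambda$ steps, every state is called, the circuit is swept in a fixed topological order from inputs to outputs, and the store's list $s_1,s_2,\dots$ is swept.
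- **(G2)** Within $20\Lambda$ steps, the list $g_1,\dots,g_{4\Lambda},X,W$ is swept.
- **(G3)** The calls to the store in the next $H$ steps satisfy the conclusion of Lemma 4.

By (R3), Lemma 4 and a union bound, the calls are good except with probability $O(m^2)2^m2^{-3m}\le2^{-m}$. Fix good calls and any run.

A register *holds $c$ at time $t$, since time $\tau$*, if $t-H\le\tau\le t$, its store follows $\pi_c$ at time $\tau$, and $d>0$ at all times in $[\tau,t)$. By (2) and (G3), the conclusions of Lemma 4 then apply at time $t$. In particular, $|u-c|\le0.01$.

For a given $c$, let $\mathsf P,\mathsf A,\mathsf N$ denote the previous, active and next registers, with indices $c-1,c,c+1$. We say that *stage $c$ begins at time $t_c$* if at that time:

- $V(X_{\mathsf A})\ge c-0.01$, $V(X_{\mathsf P})\ge c-1.01$ and $V(X_{\mathsf N})\ge0$;
- $\mathsf A$ holds $c$ since a time at least $t_c-\Delta$, and $\mathsf P$ holds $c-1$ since a time at least $t_c-2\Delta$;
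- every lane state of $\mathsf N$ exits.

**Lemma 7 (One increment).** *Let $2\le c\le2^m-2$. If stage $c$ begins at a time $t_c\le c\Delta$, then stage $c+1$ begins at a time in $(t_c,t_c+\Delta]$, and the policy changes in between.*

*Proof.* Let $t'>t_c$ be the first time at which $\mathsf N$ is anchored, with $t'=\infty$ if there is none. In Steps 1–4 we consider times $t$ with $t_c\le t<t'$ and $t\le t_c+\Delta$. By (R1), the lower bounds on the values $V(X_i)$ persist.

*Step 1: $\mathsf A$ and $\mathsf P$ keep their numbers.* Suppose that they hold $c$ and $c-1$ at time $t$. By Proposition 6, the maximum $v$ is attained by an anchored register. This is not $\mathsf N$. It is not $\mathsf P$ either, since an anchored $\mathsf P$ has $V(X_{\mathsf P})\le c-0.99$. So $\mathsf A$ is anchored, and
$$v=V(X_{\mathsf A}),\qquad|v-c|\le0.01,\qquad V(X_{\mathsf P}),\,V(X_{\mathsf N})\le v-0.64 .\tag{6}$$
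In particular $d_{\mathsf A}=0.01$. Also
$$V(Y_{\mathsf P})=\phi(V(X_{\mathsf N}))\le v-1.3<V(X_{\mathsf P})-0.01,$$
so $d_{\mathsf P}\ge0.01$ whichever action $W_{\mathsf P}$ takes. Since $H=3\Delta$, induction shows that both registers hold their numbers up to time $\min(t',t_c+\Delta)$.

*Step 2: the lane of $\mathsf P$ is reset.* In $\mathsf P$ we have $u\le c-0.99\le\phi(v)-0.3$. Since $d\ge0.01$, equation (4) gives
$$V(g_0)\le(1-\ell)V(X)+\ell u .$$
If $\mathsf P$ is closed, this implies $V(X)\le u$. Otherwise $V(X)$ is the value of $Y$ or of an exit. In both cases $V(X)\le\phi(v)+\ell/100$, and hence
$$V(g_0)\le\phi(v)+\ell/100-0.3\ell<\phi(v).$$
The lane exits of $\mathsf P$ link to $X_{\mathsf A}$, so they are worth more than $\phi(v)$. Every lane state of $\mathsf P$ therefore prefers to exit. By (G1), all of them exit from time $t_c+\Lambda$ onwards.

*Step 3: $\mathsf N$ is loaded.* The lane exits of $\mathsf N$ link to $X_{\mathsf P}$. By (6), they are worth less than $V(Y_{\mathsf N})=\phi(v)$. So $X_{\mathsf N}$ prefers action $0$ while the lane is incomplete. The lane cannot be complete before time $t_c+4\Lambda$.

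By (G1), $X_{\mathsf N}$ takes action $0$ from time $t_c+\Lambda$ through time $t_c+4\Lambda$. In particular $t'>t_c+4\Lambda$. While $X_{\mathsf N}$ takes action $0$, state $W_{\mathsf N}$ prefers action $0$, and it takes this action by time $t_c+2\Lambda$.

Now consider the circuit of $\mathsf A$. By (3) and Lemma 4, its true inputs have value $V(r_{\mathsf A})$ and its false inputs have smaller values. Call a gate *settled* if every circuit input or constant that it reaches under the current policy is true. A settled gate has value $V(r_{\mathsf A})$, and any other gate has a smaller value.

A gate that evaluates to false is never settled. A settled OR gate can switch only to a settled input, so settled gates remain settled. A true AND gate is settled once its inputs are. A true OR gate is settled once it is called with a settled input available. By (G1), all true gates are settled from time $t_c+\Lambda$ onwards.

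Thus $\pi_{c+1}$ is signalled to the store of $\mathsf N$ from time $t_c+2\Lambda$, for as long as $X_{\mathsf N}$ takes action $0$. By Lemma 5 and two more applications of (G1), this store follows $\pi_{c+1}$ at time $t_c+4\Lambda$.

*Step 4: $\mathsf N$ becomes anchored.* We now work in $\mathsf N$, from time $t_c+4\Lambda$ onwards. While $X$ takes action $0$, the store stays at $\pi_{c+1}$, so $u\ge c+0.99$ and $d=0$. By (4),
$$V(g_0)>V(X)=V(Y),$$
and $V(Y)$ exceeds the value of every lane exit. Hence a lane state prefers action $1$ if all earlier lane states take it. State $X$ prefers action $1$ if the lane is complete, and action $0$ otherwise.

Let $\tau$ be the first time in this period at which $X$ takes action $1$. At time $\tau$ the register is closed, its store follows $\pi_{c+1}$, and $W$ takes action $0$.

Whenever $\mathsf N$ is closed, is not anchored and holds $c+1$, equation (5) gives $d>0.01$. Then $X$ and the lane states prefer action $1$, so $\mathsf N$ stays closed. It continues to hold $c+1$, since $d>0$. Moreover, $W$ prefers action $1$, since $V(X)-0.01>V(Y)$. The first call to $W$ from time $\tau$ onwards therefore anchors $\mathsf N$. By (G2),
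$$t'\le t_c+4\Lambda+20\Lambda=t_c+\Delta .$$

At time $t'$, register $\mathsf N$ is anchored and holds $c+1$ since $\tau\ge t'-\Delta$. Thus $V(X_{\mathsf N})\ge c+0.99$. Register $\mathsf A$ holds $c$ since a time at least $t_c-\Delta\ge t'-2\Delta$, and every lane state of $\mathsf P$ exits. The other two bounds on values follow from (R1). So stage $c+1$ begins at $t'$. The policy has changed, because $\mathsf N$ was not anchored at $t_c$. ∎

Let $\pi^\circ$ be the policy in which registers $1$ and $2$ are anchored, their stores follow $\pi_1$ and $\pi_2$, and all other states take action $0$. From $\pi^\circ$, stage $2$ begins at time $0$. Repeated application of Lemma 7 gives the following result.

**Theorem 8 (Lower bound from a fixed policy).** *The MDP $\mathcal C(m)$ has $O(m)$ states, each with at most two actions. With probability at least $1-2^{-m}$, every run from $\pi^\circ$ changes policy at least $2^m-3$ times.*

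### D. Random Initial Policies

One more use of Lemma 5 removes the need to choose the initial policy.

**Theorem 9 (Exponential lower bound for Random PI).** *There is a constant $C_0>0$ with the following property. For every sufficiently large $n$ and every $k\ge2$, there is an $n$-state, $k$-action MDP on which Random PI, started from a uniformly random policy, takes at least $2^{C_0n}$ iterations with probability at least $1-2^{-C_0n}$. This holds for every way of choosing among improving actions.*

*Proof.* Let $n'=\Theta(m)$ be the number of states of $\mathcal C(m)$. Place a copy of $\mathcal C(m)$ between two new states $X$ and $W$, in the following host.

- State $Y$ terminates with reward $0$, and $W$ moves to $Y$.
- State $X$ moves to $Y$ under action $0$, and to $g_{24n'}$ under action $1$.
- For $1\le j\le24n'$, lane state $g_j$ terminates with reward $-2+j/(24n')$ under action $0$, and moves to $g_{j-1}$ under action $1$.
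- State $g_0$ terminates with reward $1$.

Perturb the copy as in Lemma 5, with $S_0=\emptyset$ and reference $Y$. The probe $P(s,a)$ is $Y$ if $a=\pi^\circ(s)$, and otherwise is a state that terminates with reward $-1$. Then $\pi^\circ$ is signalled whenever $X$ takes action $0$.

Give every state $k$ actions by adding copies of its action $0$, or of its only action. When copies are identified, Random PI performs a run of the host, however it chooses among improving actions.

Initially, each lane state takes action $0$ or a copy of it independently, with probability at least $1/2$. Except with probability $2^{-\Omega(m)}$, at least $8n'$ lane states do so, and the list $X,s_1,s_2,\dots$ is swept in the first $8n'$ steps. Assume that both events occur.

At most one lane state switches to action $1$ per step, so $X$ prefers action $0$ during these steps. The copy therefore follows $\pi^\circ$ at time $8n'$, and stays there until $X$ switches to action $1$. With probability $1$ the lane is eventually completed and this switch occurs. From then on $d=1$. The subsequent calls are independent of the past, so by (2), Theorem 8 applies to the copy.

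The host has $O(m)$ states. Choose $m=\Theta(n)$ so that it has at most $n$, and pad it with states that terminate at once. ∎

Theorem 9 also holds with discounting, and all rewards and probabilities can be taken to have $\mathrm{poly}(n)$ bits (Appendix B).

## VIII. Conclusion and Future Work

For every fixed $k\ge2$, Random PI takes $2^{\Theta(n)}$ iterations in the worst case. It thus joins Simple PI and Howard's PI in being exponential on $2$-action MDPs, and it is separated from the subexponential Random-Facet rule. Choosing the initial policy at random does not help.

Several questions remain. Our constant $C_0$ is very small, so the base of the exponential is still undetermined between $2^{C_0}$ and about $1.5$ for $k=2$. Our bound does not grow with $k$. It would be interesting to know whether Random PI with index-based or max-$Q$ action selection can take $k^{\Omega(n)}$ iterations uniformly in $k$, as the specially designed variant of Ashutosh et al. [11] does. Finally, both the clock and the store rely on stochastic transitions, so our proof says nothing about deterministic MDPs.

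## Appendix

### A. Proof of Lemma 5

The host has finitely many policies. Choose $\theta\in(0,1)$ such that, in the unperturbed host, every non-zero $|V(P(s,a))-V(r)|$ lies in $[\theta,1/\theta]$. Take $\omega\le\theta^2/(2\bar\mu)$. Property (R2) holds for all small $\lambda$.

Fix a policy $\pi$ that signals $\psi$. Let $V_\lambda$ and $Q_\lambda$ denote its values in the perturbed host. Since $X$ and $W$ move to the same state, $V_\lambda(X)=V_\lambda(W)$. The substitution that gave (2) now gives
$$Q_\lambda(s,a)=(1-\lambda)V_\lambda(X)+\lambda V_\lambda(r)+\frac{\lambda}{\mu(s)}\,Q'_\lambda(s,a).$$
Here $Q'_\lambda$ is the $Q$-function of $\pi$ in the MDP with the transitions of $\mathcal M$ and the rewards
$$\omega_s\big(V_\lambda(P(s,a))-V_\lambda(r)\big).$$
These rewards are continuous at $\lambda=0$, whether or not other copies are also perturbed. So it suffices to prove the required strict inequalities for $Q'_0$. At $\lambda=0$, the actions of $\psi$ earn $0$. The other action earns $-1$ at a state of $S_0$, and earns between $-\omega^j/\theta$ and $-\omega^j\theta$ at $s_j$.

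For claim 1, values on $S_0$ lie in $[-3/2,0]$, because each action there continues with probability at most $1/3$. Hence for $s\in S_0$,
$$Q'_0(s,\psi(s))\ge-\tfrac12>-1\ge Q'_0(s,1-\psi(s)).$$

For claim 2, compare the two policies that agree with $\pi$ away from $s_j$. Under the one that takes $\psi(s_j)$, every reward is at least $-\omega^{j+1}/\theta$. The value of $s_j$ is then at least
$$-\bar\mu\,\omega^{j+1}/\theta\ge-\omega^j\theta/2 .$$
Under the other policy, the value of $s_j$ is at most $-\omega^j\theta$. By part 2 of Theorem 1, $s_j$ prefers $\psi(s_j)$.

As there are finitely many policies, a single $\lambda$ serves for all of them. ∎

### B. Discounting and Bit Length

A discount factor $\gamma$ multiplies all transition probabilities by $\gamma$. For $\gamma$ close enough to $1$, this is a perturbation covered by (R2). The proofs of Theorems 8 and 9 apply to every run, so both theorems hold for all such $\gamma$.

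The construction consists of a constant number of successive extensions. Each introduces numbers whose bit length is polynomial in the size of the MDP built so far. This is explicit for the clock and the store. For $\mu$, $U$, $\beta$, $\theta$ and $\omega$, it follows from Cramer's rule applied to policy evaluation.

It remains to consider $\lambda$ and $1-\gamma$. Under a fixed policy, each difference of $Q$-values is a ratio of two polynomials in the parameter, whose denominator is the determinant of the evaluation equations. These polynomials have degree $O(n)$ and coefficients of polynomial bit length. By Cauchy's bound, their non-zero roots have modulus at least $2^{-\mathrm{poly}(n)}$. All the relevant signs are therefore constant on an interval $(0,2^{-\mathrm{poly}(n)})$, and we may choose the parameter there with $\mathrm{poly}(n)$ bits.
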